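\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,lmodern}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{hyp}{Assumption}
\newtheorem{des}{Design}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\WAS}{\mathrm{WAS}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\dl}{\underline{d}}
\newcommand{\du}{\overline{d}}
\newcommand{\Fc}[1]{\mathcal{F}^{#1,\du}_{m,K}}

\begin{document}

\title{An Elementary Proof of Size and Power\\ When Testing for Quasi-Untreated Units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of de Chaisemartin, Ciccia, D'Haultf\oe{}uille and Knau on testing whether a difference-in-differences design has quasi-untreated units. The theorem gives uniform size control, uniform consistency and a bound on local power. We derive all three from one finite-sample inequality, proved by a linear change of variable in a one-dimensional integral. The proof needs no spacings representation, compactness argument or weak convergence. It also shows that the size error is $O(1/G)$ with $G$ units, and that the local power bound is attained. We include short proofs of their two identification theorems.
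\end{abstract}

\section{Introduction}

We consider panels in which a policy reaches every unit at the same date, at a dose that varies across units. \citet{CCDK}, hereafter CCDK, call these heterogeneous adoption designs (HADs). Such designs have no untreated controls, but they may have a quasi-untreated group (QUG), meaning that doses come arbitrarily close to zero. CCDK prove three theorems. Theorem \ref{thm:was} says that a QUG identifies a weighted average of treatment slopes. Theorem \ref{thm:test} gives the size and power of a test that a QUG exists. Theorem \ref{thm:twfe} says that with a QUG, the homogeneity condition behind the two-way fixed effects (TWFE) estimator amounts to linearity of a regression function.

\medskip
Theorem \ref{thm:test} is their main technical result, and the only one with a long proof. Our contribution is a simpler proof of it, under the same hypotheses. The original proofs of Theorems \ref{thm:was} and \ref{thm:twfe} are already short. We condense each around one inequality, but there the idea is that of CCDK, and we claim no new method.

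\subsection*{One inequality for size, consistency and local power}

Let $\dl$ be the lower endpoint of the dose distribution, and let $D_{(1)}\le D_{(2)}$ be the two smallest of $G$ sampled doses. At level $\alpha$, the test accepts $\dl=0$ exactly when $D_{(1)}\le(1-\alpha)D_{(2)}$. We write the probability of this event as an integral over the smallest dose, and rescale the variable of integration by $1-\alpha$. The integrand becomes nearly $1-\alpha$ times the density of $D_{(1)}$, and the range now starts at $\dl/(1-\alpha)$. This gives
\begin{equation}\label{eq:intro}
P(\text{accept})=(1-\alpha)\,P\left(D_{(1)}>\frac{\dl}{1-\alpha}\right)+O(1/G),
\end{equation}
with an explicit and uniform remainder. The probability on the right is the $G$th power of a tail probability. It equals one under the null, vanishes geometrically under fixed alternatives, and yields the exponential in the local power bound.

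\subsection*{Related literature and organization of the paper}

The only earlier proof of Theorem \ref{thm:test} that we know of is in CCDK. Building on the theory of spacings \citep{pyke}, it represents $D_{(1)}$ and $D_{(2)}$ as quantile transforms of normalized sums of exponential variables $E_1,E_2,\dots$. For uniformity, it extracts convergent subsequences of densities with the Arzel\`a--Ascoli theorem. It then linearizes the quantile functions, applies the law of large numbers and the extended continuous mapping theorem, computes the law of limits of the form $(q+E_1)/E_2$, and returns to the full sequence by the subsequence principle. The scheme is adapted to each of the three claims in turn. We need none of these steps, because \eqref{eq:intro} compares two probabilities under the same distribution and at the same sample size.

\medskip
The test is also related to an older literature on endpoints. It rejects exactly when $D_{(1)}-(1/\alpha-1)(D_{(2)}-D_{(1)})$ is positive, and this is the lower-endpoint form of the confidence limit of \citet{robson}. See \citet{cooke} and \citet{weissman} for asymptotic confidence limits of this type, and \citet{solow} for the corresponding test in ecology. Validity for a fixed null distribution is thus classical. So is the exact computation of the law of ratios of order statistics in special families, such as the uniform \citep{malmquist} and the exponential \citep[see, e.g.,][]{adler}. Our first integral is a standard computation of that kind. What we add is its comparison with the law of the minimum, which covers the null and the alternatives at once. We are not aware of an earlier statement of the resulting bound. No result from these papers is used in our proofs.

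\medskip
Section \ref{sec:setup} recalls the framework. Section \ref{sec:qug} states the results on the QUG, including our inequality, and Section \ref{sec:twfe} turns to TWFE. The appendix contains all proofs.

\section{Setup}\label{sec:setup}

\paragraph{Treatment and potential outcomes.}
The framework is that of CCDK. Units $g=1,\dots,G$, with $G\ge2$, are observed at $t=1,2$. Unit $g$ has dose $D_{g,t}\ge0$, potential outcomes $Y_{g,t}(d)$ and observed outcome $Y_{g,t}=Y_{g,t}(D_{g,t})$.

\paragraph{Notation and convention.}
We omit $g$ for a generic unit. Let $\Delta Y:=Y_2-Y_1$ and $\Delta Y(0):=Y_2(0)-Y_1(0)$. The support $\Supp(D_2)$ is closed, so it contains its infimum $\dl$. Expectations and limits that appear in definitions and assumptions are taken to exist and be finite.

\subsection{Assumptions}

\begin{hyp}\label{hyp:iid}
(Sampling) The vectors $(Y_{g,1},Y_{g,2},D_{g,1},D_{g,2})$ are independent across $g$ and share one distribution.
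\end{hyp}

\begin{hyp}\label{hyp:pt}
(Parallel trends for the least treated) As $d\downarrow\dl$, $E[\Delta Y(0)\mid D_2\le d]$ tends to $E[\Delta Y(0)]$.
\end{hyp}

\begin{hyp}\label{hyp:slopes}
(Bounded slopes) For some constant $M>0$, $|Y_2(d)-Y_2(d')|\le M|d-d'|$ whenever $d,d'\in\Supp(D_2)$.
\end{hyp}

Assumption \ref{hyp:iid} is maintained throughout. The other two play no role in the results on the test.

\subsection{Heterogeneous adoption designs}

\begin{des}\label{des:had}
(HAD) $D_1=0$, while $D_2$ is strictly positive and has nonzero variance.
\end{des}

\noindent\textbf{Design \ref{des:had}$'$} \textit{(HAD with a QUG) Design \ref{des:had} with $\dl=0$.}

\section{Designs with a quasi-untreated group}\label{sec:qug}

\subsection{Target parameter and identification}

A unit's treatment slope is $\TE_2:=(Y_2(D_2)-Y_2(0))/D_2$. The target is the weighted average slope $\WAS:=E[D_2\TE_2]/E[D_2]$.

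\begin{thm}[CCDK]\label{thm:was}
Under Assumptions \ref{hyp:pt} and \ref{hyp:slopes}, in Design \ref{des:had}$'$,
\[
\WAS=\frac{E[\Delta Y]-\lim_{d\downarrow0}E[\Delta Y\mid D_2\le d]}{E[D_2]}.
\]
\end{thm}

The condition $\dl=0$ involves only the observed doses, so one can test it.

\subsection{Testing for a QUG}

\paragraph{The test.}
Sort the period-two doses as $D_{(1)}\le\dots\le D_{(G)}$. Let $T:=D_{(1)}/(D_{(2)}-D_{(1)})$, with $T=\infty$ if the denominator vanishes. The null $\dl=0$ is rejected on the event $W_\alpha:=\{T>1/\alpha-1\}$, whose complement we denote by $W_\alpha^c$.

\paragraph{The class of dose distributions.}
For $0\le\dl<\du$ and $m,K>0$, let $\Fc{\dl}$ consist of the cdfs $F$ with $F(\dl)=0$ that are differentiable on $[\dl,\du]$, one-sidedly at the endpoints, and whose derivative $f$ satisfies
\[
f(x)\ge m\quad\text{and}\quad|f(x)-f(y)|\le K|x-y|\qquad\text{for all }x,y\in[\dl,\du].
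\]
Above $\du$ the distribution is unrestricted and may have atoms. We write $P_F$ for probabilities when $D_2$ has cdf $F$.

\begin{thm}[CCDK]\label{thm:test}
Let $0<\alpha<1$, $0<\dl<\du$, $0<m\le1/\du$ and $K>0$.
\begin{enumerate}
\item (Asymptotic size control) $\limsup_{G\to\infty}\sup_{F\in\Fc{0}}P_F(W_\alpha)=\alpha$.
\item (Uniform consistency) $\liminf_{G\to\infty}\inf_{F\in\Fc{\dl}}P_F(W_\alpha)=1$.
\item (Local power) If $\dl_G\to0$ and $\liminf_{G\to\infty}G\dl_G=c\in(0,\infty]$, then
\[
\liminf_{G\to\infty}\inf_{F\in\Fc{\dl_G}}P_F(W_\alpha)\ge1-(1-\alpha)\exp\left(-\frac{\alpha cm}{1-\alpha}\right)>\alpha.
\]
\end{enumerate}
\end{thm}

Since $m\le1/\du$, these classes are nonempty: for $0\le a<\du$, the uniform distribution on $[a,a+1/m]$ lies in $\Fc{a}$. We obtain all three points from the following precise form of \eqref{eq:intro}.

\begin{prop}\label{prop:main}
Let $0<\alpha<1$, $0\le\dl<\du$, $m,K>0$ and $G\ge2$. For every $F\in\Fc{\dl}$,
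\[
\left|P_F(W_\alpha^c)-(1-\alpha)\left[1-F\left(\frac{\dl}{1-\alpha}\right)\right]^G\right|
\le r_G(\dl):=\frac{K}{m^2(G+1)}+Ge^{-(G-1)m(\du-\dl)}.
\]
\end{prop}

The first term of $r_G$ accounts for the variation of the density. The second accounts for samples in which $D_{(2)}$ exceeds $\du$. The proposition also has two consequences that are not needed for Theorem \ref{thm:test}.

\paragraph{The size error is $O(1/G)$.}
Under the null, $|P_F(W_\alpha)-\alpha|\le r_G(0)$ for every $F$ in the class and every $G\ge2$.

\paragraph{The local power bound is attained.}
In Point 3, let $F_G$ be uniform on $[\dl_G,\dl_G+1/m]$. By Proposition \ref{prop:main},
\[
P_{F_G}(W_\alpha)=1-(1-\alpha)\left(1-\frac{\alpha m\dl_G}{1-\alpha}\right)^G+o(1).
\]
The lower limit of the right-hand side is $1-(1-\alpha)\exp(-\alpha cm/(1-\alpha))$. The weak inequality in Point 3 is therefore an equality.

\section{TWFE estimator}\label{sec:twfe}

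Here $D_2$ and $\Delta Y$ have finite second moments. Let $\beta_0+\beta_{fe}D_2$ be the linear projection of $\Delta Y$ on $(1,D_2)$. Its slope is the probability limit of the TWFE estimator.

\begin{hyp}\label{hyp:ptall}
(Parallel trends at every dose) $E[\Delta Y(0)\mid D_2]$ equals a constant $\mu_0$.
\end{hyp}

\begin{hyp}\label{hyp:hom}
(Constant mean slope) $E[\TE_2\mid D_2]$ equals a constant $\delta$.
\end{hyp}

\begin{thm}[CCDK]\label{thm:twfe}
Let Assumption \ref{hyp:ptall} hold.
\begin{enumerate}
\item In Design \ref{des:had}, Assumption \ref{hyp:hom} implies $E[\Delta Y\mid D_2]=\beta_0+\beta_{fe}D_2$.
\item In Design \ref{des:had}$'$ and under Assumption \ref{hyp:slopes}, that equality implies Assumption \ref{hyp:hom}, with $\delta=\beta_{fe}$.
\end{enumerate}
\end{thm}

Like Theorem \ref{thm:was}, Point 2 requires a QUG, so it gives a second use for the test.

\section{Conclusion}

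Up to an explicit error, the test of CCDK accepts with probability $1-\alpha$ times the probability that all doses exceed $\dl/(1-\alpha)$. This fact follows from a change of variable, and it yields the test's uniform size, its uniform consistency and its exact worst-case local power.

\begin{thebibliography}{9}

\bibitem[Adler(2015)]{adler}
Adler, A. (2015). Strong laws for ratios of order statistics from exponentials. \emph{Bulletin of the Institute of Mathematics, Academia Sinica (New Series)} 10(1), 101--111.

\bibitem[Cooke(1979)]{cooke}
Cooke, P. (1979). Statistical inference for bounds of random variables. \emph{Biometrika} 66, 367--374.

\bibitem[de Chaisemartin et al.(2024)]{CCDK}
de Chaisemartin, C., D. Ciccia, X. D'Haultf\oe{}uille, and F. Knau (2024). Difference-in-differences estimators when no unit remains untreated. arXiv:2405.04465, revised version.

\bibitem[Malmquist(1950)]{malmquist}
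Malmquist, S. (1950). On a property of order statistics from a rectangular distribution. \emph{Skandinavisk Aktuarietidskrift} 33, 214--222.

\bibitem[Pyke(1965)]{pyke}
Pyke, R. (1965). Spacings. \emph{Journal of the Royal Statistical Society, Series B} 27, 395--449.

\bibitem[Robson and Whitlock(1964)]{robson}
Robson, D. S. and J. H. Whitlock (1964). Estimation of a truncation point. \emph{Biometrika} 51, 33--39.

\bibitem[Solow and Roberts(2003)]{solow}
Solow, A. R. and D. L. Roberts (2003). A nonparametric test for extinction based on a sighting record. \emph{Ecology} 84, 1329--1332.

\bibitem[Weissman(1981)]{weissman}
Weissman, I. (1981). Confidence intervals for the threshold parameter. \emph{Communications in Statistics: Theory and Methods} 10(6), 549--557.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Theorem \ref{thm:was}}

We have $\Delta Y=\Delta Y(0)+D_2\TE_2$. As $0\in\Supp(D_2)$, Assumption \ref{hyp:slopes} gives $|\TE_2|\le M$. Hence, for every $d>0$,
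\[
\big|E[\Delta Y]-E[\Delta Y\mid D_2\le d]-E[D_2\TE_2]\big|
\le\big|E[\Delta Y(0)]-E[\Delta Y(0)\mid D_2\le d]\big|+Md.
\]
By Assumption \ref{hyp:pt}, the right-hand side vanishes as $d\downarrow0$. Divide by $E[D_2]$. \hfill$\square$

\subsection{Proposition \ref{prop:main}}

Put $\rho:=1-\alpha$ and $I:=[\dl/\rho,\du]$, which is empty if $\dl/\rho>\du$. Doses are almost surely positive, so $W_\alpha^c=\{D_{(2)}\ge D_{(1)}/\rho\}$, and on this event exactly one of the $G$ units has the smallest dose. If that dose is $x$, the other $G-1$ doses must be at least $x/\rho$, which for $x\le\rho\du$ has probability $[1-F(x/\rho)]^{G-1}$. Integrating against $f(x)\,dx$ over $\dl\le x\le\rho\du$ and substituting $x=\rho y$ gives the first identity below. The second follows from $P_F(D_{(1)}>y)=[1-F(y)]^G$.
\begin{align}
P_F\big(W_\alpha^c,\ D_{(1)}\le\rho\du\big)&=\rho\int_I G[1-F(y)]^{G-1}f(\rho y)\,dy,\label{eq:A}\\
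\rho\,P_F\big(D_{(1)}>\dl/\rho,\ D_{(1)}\le\du\big)&=\rho\int_I G[1-F(y)]^{G-1}f(y)\,dy.\label{eq:B}
\end{align}
For $y\in I$ we have $[\rho y,y]\subset[\dl,\du]$, so $F(y)\ge m(y-\rho y)$ and $f(y)\ge m$. Thus
\[
|f(\rho y)-f(y)|\le K(y-\rho y)\le\frac{K}{m^2}F(y)f(y).
\]
With $u=F(y)$, it follows that \eqref{eq:A} and \eqref{eq:B} differ by at most
\[
\frac{K}{m^2}\int_0^1G(1-u)^{G-1}u\,du=\frac{K}{m^2(G+1)}.
\]

Now drop the upper bounds on $D_{(1)}$ from the left-hand sides of \eqref{eq:A} and \eqref{eq:B}. They become $P_F(W_\alpha^c)$ and $\rho[1-F(\dl/\rho)]^G$. In both cases, every sample added to the event has $D_{(2)}>\du$. So each left-hand side grows by an amount between $0$ and
\[
P_F(D_{(2)}>\du)\le G[1-F(\du)]^{G-1}\le Ge^{-(G-1)m(\du-\dl)},
\]
where we used a union bound over the sets of $G-1$ units, and then $F(\du)\ge m(\du-\dl)$. Their difference changes by at most this much. \hfill$\square$

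\subsection{Theorem \ref{thm:test}}

\subsubsection*{1. Asymptotic size control}

For $F\in\Fc{0}$ we have $F(0)=0$, so Proposition \ref{prop:main} reads $|P_F(W_\alpha)-\alpha|\le r_G(0)$. This bound does not depend on $F$ and tends to $0$.

\subsubsection*{2. Uniform consistency}

For $F\in\Fc{\dl}$, $f\ge m$ gives $F(\dl/(1-\alpha))\ge m\min\{\alpha\dl/(1-\alpha),\,\du-\dl\}$. By Proposition \ref{prop:main} and $1-u\le e^{-u}$,
\begin{equation}\label{eq:power}
\sup_{F\in\Fc{\dl}}P_F(W_\alpha^c)\le(1-\alpha)\exp\left(-Gm\min\left\{\frac{\alpha\dl}{1-\alpha},\,\du-\dl\right\}\right)+r_G(\dl).
\end{equation}
For fixed $\dl\in(0,\du)$, both terms tend to $0$.

\subsubsection*{3. Local power}

Apply \eqref{eq:power} with $\dl=\dl_G$. Because $\dl_G\to0$, we have $r_G(\dl_G)\to0$, and the minimum eventually equals $\alpha\dl_G/(1-\alpha)$. The upper limit of the right-hand side is therefore $(1-\alpha)\exp(-\alpha cm/(1-\alpha))$, which is less than $1-\alpha$. \hfill$\square$

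\subsection{Theorem \ref{thm:twfe}}

By Assumption \ref{hyp:ptall}, $E[\Delta Y\mid D_2]=\mu_0+D_2E[\TE_2\mid D_2]$. Under Assumption \ref{hyp:hom} this is affine in $D_2$, so it coincides with the linear projection, which is Point 1. Under the conditions of Point 2, $|\TE_2|\le M$ and, almost surely,
\[
|\beta_0-\mu_0|=D_2\,\big|E[\TE_2\mid D_2]-\beta_{fe}\big|\le(M+|\beta_{fe}|)D_2.
\]
As $P(D_2\le d)>0$ for every $d>0$, the constant on the left is zero. Since $D_2>0$, the equality then gives $E[\TE_2\mid D_2]=\beta_{fe}$. \hfill$\square$

\end{document}
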